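# PRIVACY PRESERVES $\sqrt K$ MINIMAX REGRET, UP TO LOGARITHMS, FOR EVERY FINITE REALIZABLE VALUE CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known regret bounds for private reinforcement learning with general function approximation rely on structural conditions, such as Bellman completeness with bounded Bellman–Eluder dimension. We compare private and non-private learning directly, with no such condition. Let $\mathcal F$ be any class of $N$ action-value functions on finite state and action spaces $\mathcal S,\mathcal A$. Let $\mathfrak R_{\mathcal F}(K)$ be its non-private minimax regret over all horizon-$H$ MDPs with $Q^\star\in\mathcal F$, a fixed initial state, and stage rewards in $[0,1/H]$. For $\varepsilon\le1$ and $\delta>0$, we give an $(\varepsilon,\delta)$-jointly private algorithm whose regret is at most $\widetilde O(H^{3/2}\sqrt{\log|\mathcal S|}\,\log^2N/\varepsilon)$ times $\mathfrak R_{\mathcal F}(K)+\sqrt K$. Privacy therefore preserves $\sqrt K$ regret, and every slower rate, for every such class. For PAC learning, a second algorithm is purely private, has polynomial overhead, and depends on $\log|\mathcal A|$ but not on $|\mathcal S|$. Neither algorithm is computationally efficient. Under Bellman completeness the comparison fails. We construct a class of size $\mathrm{poly}(K)$ that has non-private regret $O(\log K)$ on every MDP for which it is complete, yet forces linear private regret when $\varepsilon\le1$ and $\delta\le1/(4K)$.

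## 1 INTRODUCTION

When a reinforcement learning (RL) system serves one person per episode, what it learns from one person shapes the actions that everyone else receives. Joint differential privacy (JDP) limits what those actions reveal (Vietri et al., 2020). The basic statistical question is how much regret this protection costs.

For general function approximation, that question has been studied one structural condition at a time. He & Zhou (2026) obtained $\widetilde O(K^{3/5})$ regret under Bellman completeness and coverability. Anonymous (2027) obtained $\widetilde O(\sqrt K)$ regret under Bellman completeness and bounded point-mass Bellman–Eluder dimension. Both privatize an optimistic algorithm, so they apply only where optimism works. Anonymous (2027, Remark 4.3) treats finite classes as the test case for a general result.

In supervised learning the general result is classical: every finite class is privately learnable at a cost logarithmic in its size (Kasiviswanathan et al., 2011). In RL, some finite classes are hard even without privacy. Others are easy only because one user's trajectory shows where to explore next, and privacy restricts exactly this use of data. We therefore ask:

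*Can a private learner match the best non-private learner for an arbitrary finite value class?*

The answer depends on the representation condition. It is yes under realizability and no under Bellman completeness. All of our results concern finite state and action spaces, a fixed initial state, and bounded stage rewards, and they place no limit on computation.

1. **Near-minimax regret for every realizable class.** Theorem 5.1 shows that `Priv-Committee` is $(\varepsilon,\delta)$-JDP and has regret $\widetilde O\big(\Xi\,(\mathfrak R_{\mathcal F}(K)+\sqrt K)\big)$, where
$$\Xi:=H^{3/2}\sqrt{\log(e|\mathcal S|)}\,\log^2(eN)/\varepsilon .$$
If $\mathfrak R_{\mathcal F}(n)\le\sqrt{dn}$ for all $n\le K$, with $d\ge1$, the regret is $\widetilde O(\sqrt{d\,\Xi K})$.

2. **The role of the state space.** For $\delta=O(1/(K\log K))$, the factor $\sqrt{\log|\mathcal S|}/\varepsilon$ cannot be improved polynomially in a bound that holds for all classes (Theorem 6.2). For PAC learning with polynomial overhead, $|\mathcal S|$ can be removed in exchange for a dependence on $\log|\mathcal A|$, even with $\delta=0$ (Theorem 6.1).

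3. **An exponential separation under Bellman completeness.** Theorem 6.3 gives a class with $|\mathcal S|,|\mathcal A|,N\le\mathrm{poly}(K)$. Over the MDPs for which it is complete, the non-private minimax regret is $O(\log K)$, while the $(1,1/(4K))$-JDP minimax regret is at least $K/4$. Thus the Bellman–Eluder assumption of Anonymous (2027) cannot be weakened to non-private learnability.

### 1.1 Related Work

**Private RL.** Besides the two papers above, JDP regret bounds are known for tabular MDPs (Vietri et al., 2020; Qiao & Wang, 2023), for linear models (Zhou, 2022), and for contextual bandits with a private regression oracle (Attias et al., 2026). Chen & Rakhlin (2025) give JDP lower bounds through fractional covering numbers. To our knowledge, no published result bounds the private minimax regret of an arbitrary value class by its non-private minimax regret.

**General decision making.** Our exploration game is a stagewise relative of the offset decision–estimation coefficient (Foster et al., 2021; 2023) and of exploration by optimization (Lattimore & Szepesvári, 2020). Chen & Rakhlin (2025) and Appel & Kosoy (2025) extend that theory to hypotheses that are convex sets of laws, and the latter also use a betting construction. We adopt this convex viewpoint and the change-of-measure strategy of that literature.

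**Private query release.** Our release primitive is a variant of MWEM (Hardt et al., 2012). Peeling the domain in logarithmically many passes, with privacy charged per record, comes from the relative-error mechanism of Ghazi et al. (2025). Our accounting is in the spirit of Gupta et al. (2010) and Feldman & Zrnic (2021). We prove the second-order guarantee that we need directly.

## 2 PRELIMINARIES

### 2.1 Online RL with General Function Approximation

**Finite-horizon MDPs.** The finite sets $\mathcal S,\mathcal A$, the horizon $H$, and the initial state $s_1$ are public. At stage $h$, action $a$ in state $s$ produces an *outcome* $y=(r,s')\in[0,1/H]\times\mathcal S$ with unknown law $P_h(\cdot\mid s,a)$. A trajectory has return $R=\sum_hr_h\in[0,1]$. Policies may be randomized and history-dependent. We write $J(\pi)=\mathbb E^\pi R$ and $V^\star=\max_\pi J(\pi)$, and $Q^\star$ denotes the optimal action-value function. The regret is $\mathsf{Reg}(K)=\sum_{k\le K}(V^\star-J(\pi^k))$.

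**Value classes.** The learner knows a class $\mathcal F$ of $N$ tuples $f=(f_1,\dots,f_H)$. Set $V_{f,h}(s)=\max_af_h(s,a)$, $V_{f,H+1}=0$, and $v_f=V_{f,1}(s_1)$.

**Assumption 2.1** (Realizability). $Q^\star\in\mathcal F$.

**Definition 2.2** (Non-private minimax regret). With the infimum taken over all algorithms,
$$\mathfrak R_{\mathcal F}(n):=\inf_{\mathsf{Alg}}\ \sup_{M:\,Q^\star_M\in\mathcal F}\ \mathbb E[\mathsf{Reg}(n)].$$

We make two normalizations. First, we delete every $f$ that is not the optimal action-value function of any MDP. Second, our algorithms replace each observed reward $r$ by $1/H$ with probability $Hr$, and by $0$ otherwise. This preserves all values and puts outcomes in $\mathcal Y=\{0,1/H\}\times\mathcal S$. The set
$$\mathcal P_{f,h}(s,a):=\big\{\text{laws }P\text{ on }\mathcal Y:\ \mathbb E_P[r+V_{f,h+1}(s')]=f_h(s,a)\big\}$$
is then nonempty, compact, and convex. By backward induction, an MDP with outcomes in $\mathcal Y$ has $Q^\star=f$ if and only if $P_h(\cdot\mid s,a)\in\mathcal P_{f,h}(s,a)$ for all $h,s,a$.

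Only Theorem 6.3 uses *Bellman completeness* (see Jin et al., 2021). For a product class, it requires $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$, where $\mathcal F_{H+1}=\{0\}$ and $[\mathcal T_hg](s,a)=\mathbb E[r+\max_{a'}g(s',a')\mid s,a]$.

### 2.2 Joint Differential Privacy in RL

Each episode has its own user, whose record lists an outcome for every $(h,s,a)$. For regret, the entries are drawn independently from the MDP. For privacy, records are arbitrary.

**Definition 2.3** (JDP; Vietri et al., 2020). Let $\mathcal M_{-j}$ consist of the actions in all episodes other than $j$, together with any final output. An algorithm is $(\varepsilon,\delta)$-JDP if, for all $j$, all record sequences $\mathbf u,\mathbf u'$ differing only at $j$, and all events $E$,
$$\mathbb P(\mathcal M_{-j}(\mathbf u)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M_{-j}(\mathbf u')\in E)+\delta .$$

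We use the Billboard Lemma (Hsu et al., 2016): if a transcript is $(\varepsilon,\delta)$-DP, and each user's actions are computed from that transcript and her own record, then the algorithm is $(\varepsilon,\delta)$-JDP. Coins used within an episode are treated as part of that user's record.

## 3 THE NON-PRIVATE COMMITTEE GAME

Optimism follows one hypothesis until it fails. We instead choose a policy that either earns a high return or gathers evidence against a whole group of hypotheses.

**Definition 3.1** (Test). A *test* of $f$ at $(h,s,a)$ is a function $\phi:\mathcal Y\to[-\frac12,\frac12]$ with $\mathbb E_P\phi\le0$ for all $P\in\mathcal P_{f,h}(s,a)$.

For example, any small multiple of the temporal-difference error of $f$ is a test.

**The game.** A *committee* $C$ is a nonempty finite list of hypotheses. Given a price $\gamma>0$, set $U_{H+1}=0$, $U_h(s)=\max_aW_h(s,a)$, and
$$W_h(s,a)=\max_{(\phi_f)_{f\in C}}\ \min_{y=(r,s')\in\mathcal Y}\Big\{r+U_{h+1}(s')+\frac{\gamma}{|C|}\sum_{f\in C}\big(\phi_f(y)-\phi_f(y)^2\big)\Big\},\tag{1}$$
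where $\phi_f$ ranges over the tests of $f$ at $(h,s,a)$. Ties are broken by a fixed public rule. Let $\pi^C$ be the deterministic policy that is greedy for $W$.

Along a trajectory, let $\phi_{f,h}$ be the maximizing test at $(h,s_h,a_h)$, evaluated at the outcome $y_h$. Define the *evidence* against $f$ and its *score* by
$$g_f=\sum_h(\phi_{f,h}-\phi_{f,h}^2),\qquad q_f=\frac1{16H}\sum_h\phi_{f,h}.$$
Then $|q_f|\le1/32$, and $q_{Q^\star}$ has nonpositive mean under every policy. Cauchy–Schwarz gives
$$g_f\le16H\,(q_f-16q_f^2).\tag{2}$$
Telescoping (1) shows that every trajectory satisfies
$$R+\frac\gamma{|C|}\sum_{f\in C}g_f\ \ge\ U_1(s_1)-\sum_h\big(U_h(s_h)-W_h(s_h,a_h)\big).\tag{3}$$
The last sum vanishes under $\pi^C$. The next result takes the place of a structural assumption.

**Proposition 3.2.** *Let $n\ge1$, $\rho=\mathfrak R_{\mathcal F}(n)+\sqrt n$, and $\gamma=10^4\rho$. If $v_f\ge v$ for every $f\in C$, then $U_1(s_1)\ge v-\gamma/n$.*

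**Why the game matters for privacy.** An optimal non-private learner may use its data in arbitrary ways. By Proposition 3.2 and (3), it can be replaced by a learner that only needs to know which hypotheses have accumulated a large score. These scores are sums over users.

## 4 OUR APPROACH: PRIVATIZING THE COMMITTEE

`Priv-LazyGOLF` (Anonymous, 2027) monitors one hypothesis and pays for privacy at each switch. A committee can change polynomially often, so this accounting would be too expensive. We instead estimate all $N$ scores and charge privacy to individual records. We can tolerate an error proportional to the sum of squared scores, because the quadratic term in (2) absorbs it.

### 4.1 The Release Primitive

Algorithm 1 fits a synthetic measure $\mu$ to the data. Each point $x$ carries a public charge $c(x)$, and it is deferred to the next pass once this charge exceeds a budget $B$. The parameters $\Lambda,B,T,\beta,\omega$ are set in Section 5.

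**Algorithm 1** `Release`

*Input:* at most $K$ distinct rows $x_i$ from a finite set $X$, and a list $\mathcal Q$ of at most $N$ queries $u:X\to[-\frac14,\frac14]$.

Set $X_1=X$. For each pass $p=1,\dots,\Lambda$:

1. Set $\mu(x)=1/|X|$ and $c(x)=0$ on $X_p$. Let $Y$ always denote the current set $\{x\in X_p:c(x)\le B\}$.
2. Repeat at most $T$ times:
   - Draw $o\in\pm\mathcal Q\cup\{\mathsf{stop}\}$ with probability proportional to $e^{\beta\,\mathrm{sc}(o)}$, where
$$\mathrm{sc}(\mathsf{stop})=\omega+1,\qquad \mathrm{sc}(u)=\sum_{i:\,x_i\in Y}\big(u(x_i)-2u(x_i)^2\big)-\sum_{x\in Y}\mu(x)u(x).$$
   - If $o=\mathsf{stop}$, leave the loop. If $o=u$, then for each $x\in Y$ multiply $\mu(x)$ by $1+u(x)$ and add $u(x)^2$ to $c(x)$.
3. Set $Y_p=Y$, $\mu_p=\mu$, and $X_{p+1}=X_p\setminus Y_p$.

*Output:* $\widehat u=\sum_p\sum_{x\in Y_p}\mu_p(x)u(x)$ for each $u\in\mathcal Q$.

Put $\Gamma=\Lambda(2\omega+1)$. Appendix B shows that, with high probability,
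$$\Big|\widehat u-\sum_iu(x_i)\Big|\le2\sum_iu(x_i)^2+\Gamma\qquad\text{for all }u\in\mathcal Q.\tag{4}$$

### 4.2 The Private Committee Algorithm

The row of episode $k$ is $(k,y_1,\dots,y_H)\in X:=[K]\times\mathcal Y^H$. Policies are deterministic and public, so a row determines its trajectory. For a block $I$ of past episodes, let $u_f$ be the query equal to $q_f^k-8(q_f^k)^2$ on rows with index $k\in I$, and to zero elsewhere. Here $q^k_f$ is the score function used in episode $k$.

Algorithm 2 searches for $V^\star$ through a sequence of *attempts*. Within an attempt it uses the dyadic blocks $\{(i-1)2^l+1,\dots,i2^l\}$ of local time, as in continual counting (Chan et al., 2011).

**Algorithm 2** `Priv-Committee`

Set $\mathsf{lo}=0$ and $\mathsf{hi}=1$. Repeat the following attempt, halting as soon as $K$ episodes have been played.

1. Let $w=\mathsf{hi}-\mathsf{lo}$. If $w>1/K$, set $v=\mathsf{lo}+2w/3$ and $m=\lceil3\Delta/w\rceil$. Otherwise set $v=\mathsf{lo}$ and $m=K$.
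2. Set $C=\{f\in\mathcal F:v_f\ge v\}$.
3. For $t=1,\dots,m$, as long as $C\ne\emptyset$:
   - Solve (1) and execute $\pi^C$ for one episode.
   - For each dyadic block ending at $t$, run `Release` on its rows with queries $(u_f)_{f\in C}$. Remove from $C$ every $f$ with $\widehat u_f>\Gamma+\iota$.
4. If $w\le1/K$, play a fixed policy in any remaining episodes. Otherwise, set $\mathsf{hi}=v$ if $C=\emptyset$, and increase $\mathsf{lo}$ by $w/3$ if $C\neq\emptyset$.

## 5 THEORETICAL GUARANTEES

Fix $K\ge2$, $0<\varepsilon\le1$, $0<\alpha,\delta\le1/2$, and an integer $n\ge1$. Take $\gamma$ from Proposition 3.2, and set
$$\Lambda=\lfloor\log_2K\rfloor+1,\qquad B=2\log|X|,\qquad T=\lceil KB\rceil,\qquad \ell=\log\tfrac1\delta,\qquad \iota=\log\tfrac{3K^2}\alpha,$$
$$\beta=\frac{\varepsilon}{8\sqrt{\ell\,(9\Lambda^2(B+1)+\ell)}},\qquad \omega=\frac1\beta\log\frac{6K\Lambda T(2N+1)}{\alpha},$$
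$$G=32H\Lambda(2\Gamma+\iota)+H,\qquad \Delta=\gamma\Big(\frac{2K}n+\iota+G\log(eN)\Big).$$

**Theorem 5.1.** *For every finite $\mathcal F$, Algorithm 2 is $(\varepsilon,\delta)$-JDP. Under Assumption 2.1, with probability at least $1-\alpha$,*
$$\mathsf{Reg}(K)\le(2\Lambda+1)(2\Delta+1)=\widetilde O\Big(\big(\mathfrak R_{\mathcal F}(n)+\sqrt n\big)\Big(\frac Kn+\Xi\Big)\Big).$$
*Here $\widetilde O$ hides polylogarithmic factors in $K$, $H$, $\log|\mathcal S|$, $1/\alpha$, and $1/\delta$.*

Taking $n=K$ gives the bound in the introduction. Taking $n=\lceil K/\Xi\rceil$ gives the following corollary, which is trivial when $K<\Xi$.

**Corollary 5.2.** *Suppose that $\mathfrak R_{\mathcal F}(n)\le cn^\theta$ for all $n\le K$, where $c\ge1$ and $\theta\in[\frac12,1]$. Then, under Assumption 2.1, an $(\varepsilon,\delta)$-JDP algorithm has regret $\widetilde O(c\,\Xi^{1-\theta}K^\theta)$ with probability at least $1-\alpha$.*

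**Comparison with prior work.** Every non-private regret bound that uses only realizability of a finite class now yields a private bound. This includes incomplete classes whose Bellman–Eluder dimension and coverability are of order $N$ (Remark E.1). The theorem does not contain that of Anonymous (2027), whose assumptions further restrict the environment. Theorem 6.3 shows that no comparison theorem of this kind can allow arbitrary restrictions.

**Remark 5.3** (Tuning). The number $\mathfrak R_{\mathcal F}(n)$ depends only on public objects. Any upper bound may replace it, both in $\gamma$ and in the guarantee. Privacy holds for every $\gamma$.

### 5.1 Proof Sketch

**Privacy.** A row tilts each draw by an amount proportional to the value of the drawn query on that row. The charge limit bounds the sum of the squared tilts along every transcript. This controls the privacy loss regardless of the number of draws.

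**Regret.** *Step 1: The game has high value.* Otherwise, the minimizing player's strategy defines an MDP in which every policy earns little and learns little. This would contradict the existence of a learner with regret close to $\mathfrak R_{\mathcal F}(n)$.

*Step 2: Evidence is limited.* With high probability, $Q^\star$ is never removed and no member collects more than $G$ evidence on any interval. Averaging over a shrinking committee costs a factor $\log(eN)$. By (3), an attempt falls short of its target by at most $\Delta$ in total.

*Step 3: The target converges.* An empty committee shows that $V^\star<v$, and a surviving committee shows that $V^\star\ge v-w/3$. There are $O(\log K)$ attempts, each with regret $O(\Delta)$. Appendices A–C give the full proof.

## 6 EXTENSION AND LIMITS

**Removing the state space.** A small random committee gives a state-free analogue of the theorem of Kasiviswanathan et al. (2011).

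**Theorem 6.1.** *For every finite $\mathcal F$, $n\ge1$, and $0<\varepsilon\le1$, there is an $(\varepsilon,0)$-JDP algorithm that uses $\mathrm{poly}(n,H,\log N,\log|\mathcal A|)/\varepsilon$ episodes. Under Assumption 2.1, it outputs a policy $\widehat\pi$ with*
$$\mathbb E[V^\star-J(\widehat\pi)]=O\big((\mathfrak R_{\mathcal F}(n)+\sqrt n)/n\big).$$

Suppose that a non-private learner reaches expected suboptimality $\epsilon_0$ in $n_0$ episodes on every realizable MDP. Committing to its output gives $\mathfrak R_{\mathcal F}(n)\le n_0+\epsilon_0n$. Taking $n=\lceil n_0/\epsilon_0+\epsilon_0^{-2}\rceil$ then gives private suboptimality $O(\epsilon_0)$ with polynomial overhead.

**The overhead is necessary.** No comparable guarantee is independent of both $|\mathcal S|$ and $|\mathcal A|$.

**Theorem 6.2.** *Let $K\ge2$, $1/K\le\varepsilon\le1$, and $\delta\le1/(32K\log8K)$. There is a class with $H=2$, $N\le\mathrm{poly}(K)$, and $\log|\mathcal S|=\log|\mathcal A|=O(\varepsilon^2K^2\log^3K)$ such that $\mathfrak R_{\mathcal F}(n)\le1$ for all $n$, while every $(\varepsilon,\delta)$-JDP algorithm has $\mathbb E[\mathsf{Reg}(K)]>K/8$ on some realizable MDP.*

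For this class $\Xi=\widetilde O(K)$. The bound $\widetilde O(\sqrt{\Xi K})$ of Corollary 5.2 is therefore attained, up to logarithms, at this number of episodes.

**Bellman completeness.** Completeness can make a class much easier to learn, and a private learner may be unable to use that help.

**Theorem 6.3.** *For every $K\ge2$, there is a product class with $H=2$ and $|\mathcal S|,|\mathcal A|,N\le\mathrm{poly}(K)$ that has the following properties.*

1. *A single non-private algorithm has regret $O(\log K)$, over any number of episodes, on every MDP for which the class is Bellman complete.*
2. *If $\varepsilon\le1$ and $\delta\le1/(4K)$, every $(\varepsilon,\delta)$-JDP algorithm has $\mathbb E[\mathsf{Reg}(K)]\ge K/4$ on some such MDP.*

## 7 CONCLUDING REMARKS

**Why the two conditions differ.** Realizability says that the MDP lies in one of $N$ products of convex sets. Completeness allows a separate product for each possible backup map, and there can be exponentially many such maps. Theorem 6.3 uses this freedom to give each user a useful key that other users are unlikely to share.

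**What remains open.** We have not optimized the powers of $H$ and $\log N$, and Theorem 5.1 does not preserve rates faster than $\sqrt K$. We also leave open the best overhead under pure JDP and the best regret exponent with no dependence on $|\mathcal S|$.

## AI USE STATEMENT

An AI system produced this manuscript, including its proofs. The proofs have not been independently verified.

## A NON-PRIVATE INGREDIENTS

### A.1 Tests Control Hellinger Distance

Let $\mathcal P=\mathcal P_{f,h}(s,a)$. For a law $\bar P$ on $\mathcal Y$, define
$$D(\bar P,\mathcal P)=\max_{\text{tests }\phi}\mathbb E_{\bar P}[\phi-\phi^2]\in[0,\tfrac14].$$
The next lemma is a bounded form of the duality for testing convex hypotheses (Le Cam, 1973).

**Lemma A.1.** *Some $P\in\mathcal P$ satisfies $1-\sum_y\sqrt{P(y)\bar P(y)}\le8D(\bar P,\mathcal P)$.*

*Proof.* On $[-\frac14,\frac14]^{\mathcal Y}\times\mathcal P$, let
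$$\Phi(\psi,P)=\tfrac12(\mathbb E_{\bar P}\psi-\mathbb E_P\psi)-\mathbb E_{\bar P}\psi^2.$$
This function is concave in $\psi$ and affine in $P$, so it has a saddle point $(\psi,P)$. With the convention $0/0=0$, put
$$\chi=\sum_y\frac{(\bar P-P)^2}{\bar P+P}\ \ge\ \sum_y\big(\sqrt{\bar P}-\sqrt P\big)^2=2\Big(1-\sum_y\sqrt{P\bar P}\Big).$$
Comparing $\psi$ with $\frac14(\bar P-P)/(\bar P+P)$ gives $\Phi(\psi,P)\ge\chi/8-\chi/16=\chi/16$.

The law $P$ maximizes the mean of $\psi$ over $\mathcal P$, so $\phi=\psi-\mathbb E_P\psi$ is a test. Let $t=\mathbb E_{\bar P}\phi$. Since $\Phi(\psi,P)\ge0$, we have $t\in[0,\frac12]$. Hence
$$\mathbb E_{\bar P}[\phi-\phi^2]=t-t^2-\mathrm{Var}_{\bar P}(\psi)\ge t/2-\mathbb E_{\bar P}\psi^2=\Phi(\psi,P)\ge\chi/16.\qquad\square$$

### A.2 Proof of Proposition 3.2

**A reference MDP.** The minimax theorem turns (1) into
$$W_h(s,a)=\min_{\bar P}\Big\{\mathbb E_{\bar P}[r+U_{h+1}(s')]+\frac\gamma{|C|}\sum_{f\in C}D\big(\bar P,\mathcal P_{f,h}(s,a)\big)\Big\}.\tag{5}$$
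Let $\bar M$ be an MDP whose kernels attain these minima. Write $D_{f,h}(s,a)$ for the resulting values of $D$, and $d_h(s,a)$ for their average over $C$. Equation (5) is the Bellman optimality equation of $\bar M$ with bonus $\gamma d_h$. Every policy therefore satisfies
$$\bar{\mathbb E}^\pi\Big[R+\gamma\sum_hd_h(s_h,a_h)\Big]\le U_1(s_1).\tag{6}$$

**Stopping a good learner.** Suppose that $U_1(s_1)<v-\gamma/n$. Since $\rho>\mathfrak R_{\mathcal F}(n)$, some $n$-episode algorithm has expected regret at most $\rho$ on every realizable MDP. Run it on $\bar M$. Let $Z_k=\sum_{i\le k}(v-R^i)$. Let $\nu$ be the first $k$ with $Z_k\ge8\rho$, or $n$ if there is none, and let $E=\{Z_\nu\ge8\rho\}$.

Since $v\le1\le\rho$, we have $Z_\nu\le9\rho$. Optional stopping and (6) give
$$\frac{\bar{\mathbb E}\nu}{n}+\bar{\mathbb E}\sum_{k\le\nu}\sum_hd_h(s_h^k,a_h^k)\le\frac{9\rho}\gamma=:\kappa=9\cdot10^{-4}.$$
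Thus $\bar{\mathbb P}(E^c)\le\bar{\mathbb P}(\nu=n)\le\kappa$. Moreover, some $f\in C$ satisfies $\bar{\mathbb E}\sum_{k\le\nu}\sum_hD_{f,h}(s^k_h,a^k_h)\le\kappa$.

Apply Lemma A.1 to this $f$ at every $(h,s,a)$. The resulting kernels define an MDP $M_f$ with $Q^\star=f$, and hence with $V^\star\ge v$. Under $M_f$,
$$Z_k\le\mathsf{Reg}(n)+\Big|\sum_{i\le k}(J(\pi^i)-R^i)\Big|.$$
The martingale increments have variance at most $1/4$, so Doob's inequality bounds the expected maximum of the last term by $\sqrt n$. Markov's inequality gives $\mathbb P_f(E)\le2\rho/(8\rho)=1/4$.

**Change of measure.** Number the transitions $t=1,\dots,nH$. Let $P_t$ and $\bar P_t$ be the kernels of $M_f$ and $\bar M$ at step $t$. During the first $\nu$ episodes, set
$$b_t=\sum_y\sqrt{P_t(y)\bar P_t(y)},\qquad L_t=P_t(y_t)/\bar P_t(y_t).$$
Afterwards set $b_t=L_t=1$. By Lemma A.1, $\bar{\mathbb E}\sum_t(1-b_t)\le8\kappa$.

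Let $\sigma\in\{0,\dots,nH\}$ be the largest index with $\sum_{t\le\sigma}(1-b_t)\le1/10$, and let $L=\prod_{t\le\sigma}L_t$. Both $b_t$ and the event $\{t\le\sigma\}$ are determined before $y_t$ is drawn. Consequently,
$$\bar{\mathbb E}L\le1,\qquad \bar{\mathbb E}\Big[\sqrt L\Big/\prod_{t\le\sigma}b_t\Big]=1.$$
Since $\prod_{t\le\sigma}b_t\ge0.9$, we obtain $\bar{\mathbb E}\sqrt L\ge0.9$.

Let $E'=E\cap\{\sigma=nH\}$. Markov's inequality gives $\bar{\mathbb P}(E'^c)\le\kappa+80\kappa$. On $E'$, the variable $L$ is the likelihood ratio of the first $\nu$ episodes, so $\bar{\mathbb E}[L\mathbf 1_{E'}]\le\mathbb P_f(E)\le1/4$. Applying Cauchy–Schwarz on $E'$ and on its complement yields
$$0.9\le\bar{\mathbb E}\sqrt L\le\sqrt{1/4}+\sqrt{81\kappa}=0.77,$$
a contradiction. $\square$

## B RELEASE PRIVACY AND ACCURACY

### B.1 Privacy

**Lemma B.1.** *Let $\mathbb P,\mathbb P'$ be laws of a sequence of draws of bounded length. Suppose that, after every prefix, the next-draw laws satisfy $p_t(o)\propto p_t'(o)e^{\beta\zeta_t(o)}$ with $|\zeta_t|\le1$. Suppose also that $\sum_t\zeta_t(o_t)^2\le c_0$ on every sequence. If $\beta=\varepsilon/(8\sqrt{\ell(c_0+\ell)})$, then $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for all events $E$.*

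*Proof.* Put $\lambda=2\ell/\varepsilon\ge1$ and $a=\lambda\beta\le1/4$. The privacy loss of draw $t$ is
$$\mathcal L_t=\log\frac{p_t(o_t)}{p'_t(o_t)}=\beta\zeta_t(o_t)+\log\mathbb E_{p_t}e^{-\beta\zeta_t}.$$
Let $s=\mathbb E_{p_t}[a\zeta_t-a^2\zeta_t^2]$. Jensen's inequality, together with $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives
$$\big(\mathbb E_{p_t}e^{-\beta\zeta_t}\big)^\lambda\le\mathbb E_{p_t}e^{-a\zeta_t}\le1-s.$$
For $|x|\le1/4$, applying $\log(1+y)\ge y-y^2$ to $y=x-x^2$ gives $e^{x-3x^2}\le1+x-x^2$. Therefore
$$\mathbb E_{p_t}\exp\big(\lambda\mathcal L_t-3a^2\zeta_t(o_t)^2\big)\le(1+s)(1-s)\le1.$$
Iterating gives $\mathbb E\exp(\lambda\sum_t\mathcal L_t)\le e^{3a^2c_0}\le e^\ell$. Hence $\mathbb P(\sum_t\mathcal L_t>\varepsilon)\le e^{\ell-\lambda\varepsilon}=\delta$. Outside this event, the likelihood ratio is at most $e^\varepsilon$. $\square$

### B.2 Accuracy

Call a draw *accurate* if its score is within $\omega$ of the largest score. Conditionally on the past, a draw is inaccurate with probability at most $(2N+1)e^{-\beta\omega}$.

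**Lemma B.2.** *If every draw of Algorithm 1 is accurate, then (4) holds.*

*Proof.* Fix a pass $p$, and let $m_p$ be the number of rows in $X_p$. Consider the potential
$$\Psi=\sum_{x\in X_p}\mu(x)-\sum_{i:\,x_i\in X_p}\log\mu(x_i).$$
Initially $\Psi\le1+m_pB/2$. At all times $\Psi\ge m_p$, because the rows are distinct and $z-\log z\ge1$.

An accurately drawn query has score at least $\mathrm{sc}(\mathsf{stop})-\omega=1$. Its update lowers $\Psi$ by
$$\sum_{i:\,x_i\in Y}\log(1+u(x_i))-\sum_{x\in Y}\mu(x)u(x)\ \ge\ \mathrm{sc}(u)+\sum_{i:\,x_i\in Y}u(x_i)^2.$$
Summing over the pass gives
$$\#\{\text{updates}\}+\sum_{i:\,x_i\in X_p}c(x_i)\le1-m_p+m_pB/2<T.$$
The pass therefore ends with $\mathsf{stop}$. Every deferred row has charge above $B$, so the same inequality gives $m_{p+1}\le m_p/2$. Since $K<2^\Lambda$, each row lies in exactly one $Y_p$.

When $\mathsf{stop}$ is drawn accurately, both $u$ and $-u$ have score at most $2\omega+1$. Thus
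$$\Big|\sum_{i:\,x_i\in Y_p}u(x_i)-\sum_{x\in Y_p}\mu_p(x)u(x)\Big|\le2\sum_{i:\,x_i\in Y_p}u(x_i)^2+2\omega+1.$$
Summing over $p$ proves (4). $\square$

## C PROOF OF THEOREM 5.1

### C.1 Privacy

Let the transcript consist of all draws in all calls to `Release`. A prefix of the transcript determines the schedule, the committees, the policies, the queries, and the current $\mu$, $c$, and $Y$. Consider record sequences that differ only at user $j$. Given a prefix, they generate the same rows, except that episode $j$ has rows $x$ and $x'$.

The scores agree for $\mathsf{stop}$ and in every call whose block omits $j$. In the remaining calls, the scores of a query $u$ differ by
$$\zeta_t(u)=z(u,x)-z(u,x'),\qquad z(u,x)=\big(u(x)-2u(x)^2\big)\mathbf 1\{x\in Y\}.$$
We have $|z(u,x)|\le\frac32|u(x)|\mathbf 1\{x\in Y\}$, so $|\zeta_t|\le1$.

Within one pass, the values $u(x)^2\mathbf 1\{x\in Y\}$ of the drawn queries sum to at most $B+1$, by the charge limit. The same holds for $x'$. Episode $j$ belongs to at most $\Lambda$ blocks, each of which has $\Lambda$ passes. Hence every transcript satisfies
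$$\sum_t\zeta_t(o_t)^2\le4\cdot\tfrac94\,\Lambda^2(B+1)=9\Lambda^2(B+1).$$
Lemma B.1 makes the transcript $(\varepsilon,\delta)$-DP, and the Billboard Lemma gives JDP.

### C.2 The Good Event

Set $q_f^k=0$ when $f$ is not on the committee in episode $k$. Each of the following statements fails with probability at most $\alpha/3$.

1. All draws are accurate. Indeed, there are at most $2K$ calls, and hence at most $2K\Lambda T$ draws.
2. Every interval $I\subseteq[K]$ satisfies $\sum_{k\in I}\big(q^k_{Q^\star}-(q^k_{Q^\star})^2\big)\le\iota$. The exponential of this sum is at most $\prod_{k\in I}(1+q^k_{Q^\star})$, whose mean is at most one. Apply Markov's inequality and a union bound.
3. Every interval $I\subseteq[K]$ satisfies $\sum_{k\in I}(R^k-J(\pi^k))\le\sqrt{K\iota}$, by the Azuma–Hoeffding inequality.

Assume all three. For $|q|\le1/32$ we have $2(q-8q^2)^2\le4q^2$. Thus (4) gives, for every processed block $I$,
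$$\sum_{k\in I}\big(q_f^k-12(q_f^k)^2\big)-\Gamma\ \le\ \widehat u_f\ \le\ \sum_{k\in I}\big(q_f^k-4(q_f^k)^2\big)+\Gamma.\tag{7}$$
By statement 2 and the upper bound in (7), $Q^\star$ is never removed from a committee.

### C.3 The Shortfall of an Attempt

**Lemma C.1.** *On the good event, every attempt with target $v$ satisfies $\sum_t(v-J(\pi^t))\le\Delta$.*

*Proof.* Use local time, and let $C_t$ be the committee in episode $t$. For $f\in C_1$, let $t_f$ be the last episode played with $f$ on the committee.

The hypothesis $f$ survived every dyadic block $I\subseteq[1,t_f-1]$. By (2) and (7), each such block has $\sum_{t\in I}g_f^t\le16H(2\Gamma+\iota)$. Any interval $[s,t_f-1]$ is a disjoint union of at most $2\Lambda$ of these blocks, and $g_f^{t_f}\le H$. Therefore
$$\sum_{t=s}^{t_f}g_f^t\le G\qquad\text{for all }s\le t_f.$$

The weights $a_t=1/|C_t|$ are nondecreasing. With $a_0=0$, summation by parts gives
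$$\sum_{t\le t_f}a_tg_f^t=\sum_{s\le t_f}(a_s-a_{s-1})\sum_{t=s}^{t_f}g_f^t\le\frac G{|C_{t_f}|}.$$
Order the hypotheses by decreasing $t_f$. The $i$-th one has $|C_{t_f}|\ge i$, so the right-hand sides sum to at most $G\log(eN)$.

Now sum (3) over the attempt, and apply Proposition 3.2 and statement 3:
$$\sum_t(v-J(\pi^t))\le\gamma K/n+\gamma G\log(eN)+\sqrt{K\iota}.$$
Finally, $\sqrt{K\iota}\le\sqrt n\,(K/n+\iota)\le\gamma(K/n+\iota)$. $\square$

### C.4 Completing the Proof

We show by induction that $V^\star\in[\mathsf{lo},\mathsf{hi}]$. Consider an attempt with $w>1/K$. If its committee becomes empty, then $Q^\star$ was never a member, so $V^\star<v$. If the committee survives all $m$ episodes, Lemma C.1 gives $m(v-V^\star)\le\Delta$, so $V^\star\ge v-w/3=\mathsf{lo}+w/3$. Both updates preserve the invariant and multiply $w$ by $2/3$.

There are at most $\lceil\log_{3/2}K\rceil\le2\Lambda$ such attempts. In each of them $V^\star-v\le w/3$, so its regret is at most $\Delta+mw/3\le2\Delta+1$.

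An attempt with $w\le1/K$ has $Q^\star$ on its committee. It runs until the last episode and has regret at most $\Delta+1$. The total regret is therefore at most $(2\Lambda+1)(2\Delta+1)$.

Since $|X|=K(2|\mathcal S|)^H$, we have $\Gamma=\widetilde O\big(\sqrt{H\log(e|\mathcal S|)}\log(eN)/\varepsilon\big)$. Hence $G\log(eN)=\widetilde O(\Xi)$, which gives the stated rate. $\square$

## D PROOF OF THEOREM 6.1

Take $\rho$ and $\gamma$ from Proposition 3.2. In this appendix, set
$$\xi=\frac\rho n,\quad \eta=\frac{\xi}{H\log(e|\mathcal A|)},\quad m=\Big\lceil\frac{H^3\gamma^2}{\eta\xi}\Big\rceil,\quad T=\Big\lceil\frac{16H\gamma\log(eN)}\xi\Big\rceil,\quad b=\Big\lceil\frac{Tm}\varepsilon\Big\rceil.$$
Note that $n^{-1/2}\le\xi\le2$. For a committee $C$, let $\widetilde\pi^C$ be the policy that chooses action $a$ with probability proportional to $\exp(W_h(s,a)/\eta)$.

**Algorithm.** Consider each target $v\in\{0,\xi,2\xi,\dots\}\cap[0,1]$ for which $\mathcal F_v=\{f:v_f\ge v\}$ is nonempty. Start with weights $w_1\equiv1$ on $\mathcal F_v$, and repeat the following for $t=1,\dots,T$.

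1. Draw a committee $C_t$ of $m$ independent samples from $p_t\propto w_t$, and draw a uniform seat $j\in[m]$. Publish both.
2. Execute $\widetilde\pi^{C_t}$ on $b$ fresh users.
3. For each $f\in\mathcal F_v$, let $C_t^f$ be the committee $C_t$ with seat $j$ reassigned to $f$. Let $q_f$ and $g_f$ be the score and evidence functions of that seat in $C_t^f$. Set $w_{t+1}(f)=w_t(f)/(1+\bar q_f)$, where a bar denotes the batch average.

The candidate for $v$ is the uniform mixture of these $T$ policies. There are at most $k_0=\lceil1/\xi\rceil+1$ candidates. Evaluate each on $n_1=\lceil k_0^2/(\xi^2\varepsilon)\rceil$ fresh users, and add Laplace noise of scale $1/(\varepsilon n_1)$ to its average return. Output the candidate with the largest noisy average. The algorithm uses at most $k_0(Tb+n_1)$ episodes, which has the claimed form.

**Privacy.** Fix the published draws. A training user changes each $\bar q_f$ in her batch by at most $1/(16b)$, and hence each later log-weight by at most $1/(2b)$. She affects at most $Tm$ draws, each by a factor of at most $e^{1/b}$. An evaluation user affects one $\varepsilon$-DP release. The transcript is therefore $\varepsilon$-DP, and the Billboard Lemma applies.

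**Upper bound on the evidence.** Let $v$ be the largest target with $v\le V^\star$, so that $Q^\star\in\mathcal F_v$. For $|x|\le1/2$ we have $1/(1+x)\le1-x+2x^2$. Together with Jensen's inequality and (2), this gives
$$\log\frac{\sum_fw_{t+1}(f)}{\sum_fw_t(f)}\le-\mathbb E_{f\sim p_t}[\bar q_f-2\bar q_f^{\,2}]\le-\frac{\mathbb E_{f\sim p_t}\bar g_f}{16H}.$$
Also, $\mathbb E\log w_{T+1}(Q^\star)\ge-\sum_t\mathbb E\bar q_{Q^\star}\ge0$. It follows that
$$\sum_t\mathbb E\big[\mathbb E_{f\sim p_t}\bar g_f\big]\le16H\log N.\tag{8}$$

**Lower bound on the evidence.** We use replace-one stability (Bousquet & Elisseeff, 2002). By (5) and $0\le D\le1/4$, reassigning one seat changes each $W_h(s,a)$ by at most $H\gamma/(4m)$. The trajectory laws of $\widetilde\pi^{C_t}$ and $\widetilde\pi^{C_t^f}$ thus agree within a factor $e^\kappa$, where $\kappa=H^2\gamma/(2m\eta)$. Their total variation distance is at most $\kappa$. Since $g_f$ takes values in an interval of length $H$, its two expectations differ by at most $H\kappa\le\xi/\gamma$.

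Given the past, if $f\sim p_t$ independently, then $(C_t^f,j)$ has the same law as $(C_t,j)$. Softmax loses at most $\eta\log|\mathcal A|$ per stage in expectation, so the last sum in (3) has mean at most $\xi$. Proposition 3.2 now gives
$$\gamma\,\mathbb E\big[\mathbb E_{f\sim p_t}\bar g_f\big]\ge v-\gamma/n-\mathbb EJ(\widetilde\pi^{C_t})-2\xi.$$

**Conclusion.** Combine this bound with (8) and $v\ge V^\star-\xi$. The candidate for $v$ has expected suboptimality at most $\gamma/n+4\xi$. Each evaluation has expected absolute error at most $2\xi/k_0$, so the final selection loses at most $4\xi$ in expectation. The total is at most $(10^4+8)\xi$. $\square$

## E PROOF OF THEOREM 6.2

We use a fingerprinting argument (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015).

**The class.** Let $d=\lfloor(8\varepsilon K\log8K)^2\rfloor+1$, and call the elements of $\{0,\dots,8K\}^d$ *words*. The states are the words and $s_1=\bot$. The actions are the words and $\mathsf{ask}$. For $i\in[d]$ and $b\in[8K]$, define $f=f^{i,b}$ by
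$$f_1(\cdot,\mathsf{ask})=0,\quad f_1(\cdot,x)=\tfrac12+\tfrac12\mathbf 1\{x_i=b\},\quad f_2(\bot,\cdot)=\tfrac12,\quad f_2(x,\cdot)=\tfrac12\mathbf 1\{x_i\ne b\}.$$
If $Q^\star=f^{i,b}$, then $\mathsf{ask}$ must lead to a word $x$ with $x_i=b$. Asking once and then always playing $x$ has regret $1$. Hence $\mathfrak R_{\mathcal F}(n)\le1$.

**Random users.** Suppose that a JDP algorithm has expected regret at most $K/8$ on every realizable MDP. Put $t=1/(8K)$. Independently for each $i$, draw $b_i$ uniformly from $[8K]$, and draw $p_i$ with density proportional to $1/(p(1-p))$ on $[t,1-t]$. Then draw independent bits $Z_{k,i}\sim\mathrm{Bernoulli}(p_i)$.

User $k$ responds to $\mathsf{ask}$ with the word $(b_iZ_{k,i})_i$, and to any other first action with $\bot$. Her first reward is zero. Her second reward is $1/2$ at $\bot$ and zero elsewhere, and her final state is $\bot$.

Let $z_i$ indicate that some episode's first action is a word whose $i$-th letter is $b_i$. Let $F_i(p)$ be the mean of $z_i$ when $p_i$ is set to $p$. This is a polynomial on $[0,1]$.

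**Low regret forces correlation.** If $p_i=0$, the run is independent of $b_i$, so $F_i(0)\le1/8$.

If $p_i=1$, keep the same transitions, pay $\frac12\mathbf 1\{x_i=b_i\}$ for a first action $x$, and use $f_2^{i,b_i}$ as the second reward. For fixed $b$ and $p$, this is an MDP with $Q^\star=f^{i,b_i}$ and $V^\star=1$. A run on it agrees with the run on our users until such a word is played. If none is played, every return is at most $1/2$. The regret assumption thus gives $F_i(1)\ge3/4$.

Moving $p$ by $t$ changes $F_i$ by at most $Kt=1/8$, so $F_i(1-t)-F_i(t)\ge3/8$. Differentiating the Bernoulli likelihood gives
$$\mathbb E\Big[z_i\sum_k(Z_{k,i}-p_i)\,\Big|\,p_i\Big]=p_i(1-p_i)F_i'(p_i).$$
The normalizing constant of the prior is at most $2\log8K$. Integrating and summing over $i$, we get
$$\sum_k\mathbb E\langle z,Z_k-p\rangle\ge\frac{3d}{16\log8K}.\tag{9}$$

**Privacy limits correlation.** Condition on $b$ and $p$. Define $z^{-k}$ like $z$, but ignoring episode $k$. The two vectors differ only if the first action of episode $k$ is a word. That action is chosen before user $k$ responds, and in that case $Z_k$ is never observed. Hence $\langle z,Z_k-p\rangle$ has the same mean as $A=\langle z^{-k},Z_k-p\rangle$.

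Define $A'$ in the same way, computing $z^{-k}$ from a run in which user $k$ is replaced by a fixed record. By independence, $\mathbb EA'=0$ and $\mathbb E|A'|\le\sqrt d/2$. Since $|A|,|A'|\le d$, applying JDP to positive and negative parts gives
$$\mathbb EA\le(e^\varepsilon-e^{-\varepsilon})\sqrt d/4+2\delta d\le\varepsilon\sqrt d+2\delta d.$$
Summing over $k$ and comparing with (9) yields $\sqrt d\le8\varepsilon K\log8K$. This contradicts the choice of $d$. $\square$

**Remark E.1.** Take the same class and MDP with $d=1$ and $N\ge2$ nonzero letters. Then $\mathfrak R_{\mathcal F}\le1$ and $\log|\mathcal S|=O(\log N)$, so Corollary 5.2 gives regret $\widetilde O(\sqrt{K/\varepsilon})\cdot\mathrm{polylog}\,N$. The class is not complete, because the backup of a false hypothesis is $1/2$ at $\mathsf{ask}$. Its greedy policies use $N$ distinct first actions, so its coverability is at least $N$. On the suboptimal words, the $N-1$ false hypotheses have residuals of size $1/2$ with disjoint supports. Its point-mass Bellman–Eluder dimension is thus at least $N-1$ at every scale below $1/2$.

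## F PROOF OF THEOREM 6.3

**The class.** Let $m$ be the least power of two with $m\ge32K^2$, and write $m^2=2^d$. *Labels* are the elements of $\{0,1\}^d$, and $\mathbf 0$ is the zero label. *Probe sets* are the singletons and the sets $B_j=\{k:k_j=1\}$. The states are the probe sets and the pairs $\{\mathbf 0,k\}$, with $s_1=\{\mathbf 0\}$. In particular, every state is a nonempty set of labels.

Let $\mathcal F_2$ consist of the functions $\chi_k(s,\cdot)=\frac12\mathbf 1\{k\in s\}$. Let $\mathcal F_1$ consist of the functions $\psi_{k,e,i}$, where $k$ and $i$ are labels, $e\in\{0,1\}$, and $e=0$ whenever $k=\mathbf 0$. These functions do not depend on the state, and their values are as follows.

| Action $a$ | $2\psi_{k,e,i}(a)$ |
|---|---|
| $\mathsf{ask}$ | $e/m$ |
| $\mathsf{probe}_S$, for a probe set $S$ | $\mathbf 1\{k\in S\}$ |
| $\mathsf{door}_{l,j}$, for $l\ne\mathbf 0$ and $j\in[d]$ | $\mathbf 1\{k=\mathbf 0\}+e\,i_j\,\mathbf 1\{k=l\}$ |
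| $\mathsf{arm}_l$, for a label $l$ | $\mathbf 1\{k=\mathbf 0\}+\mathbf 1\{l=i\}$ |

All cardinalities are polynomial in $K$.

**Proof of part 1.** Fix any MDP for which the class is complete, and write $\mathcal T_1\chi_l=\psi_{\sigma(l),e(l),i(l)}$. If $\bar r(a)\in[0,\frac12]$ is the mean first reward, then
$$2\psi_{\sigma(l),e(l),i(l)}(a)=2\bar r(a)+\mathbb P(l\in s_2\mid a)\qquad\text{for all }l,a.\tag{10}$$
This identity has three consequences.

- *The map $\sigma$ is a bijection.* For $a=\mathsf{probe}_{\{k\}}$, the right side is positive for some $l$, because states are nonempty. For that $l$ we have $\sigma(l)=k$, so $\sigma$ is onto.
- *Only arms have nonzero mean first reward.* For every other action, surjectivity of $\sigma$ provides an $l$ for which the left side of (10) is zero.
- *One arm is optimal.* Let $i^\star=i(\sigma^{-1}(\mathbf 0))$. Applying (10) to $\sigma^{-1}(\mathbf 0)$ gives $\bar r(\mathsf{arm}_{i^\star})=1/2$. Applying it to any other $l$ then gives $i(l)=i^\star$. Since $Q_2^\star\in\mathcal F_2$, the function $Q_1^\star$ is one of these backups, and the table shows that $\mathsf{arm}_{i^\star}$ maximizes it.

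The learner plays $\mathsf{ask}$ and picks any $l\in s_2$. By (10), almost surely $e(l)=1$, and so $\sigma(l)\ne\mathbf 0$. It next plays each $\mathsf{probe}_{B_j}$, and observes $l\in s_2$ exactly when $\sigma(l)_j=1$. It then plays each $\mathsf{door}_{\sigma(l),j}$, and observes $l\in s_2$ exactly when $i^\star_j=1$. From then on it plays $\mathsf{arm}_{i^\star}$. Second-stage actions do not affect the mean return, so the regret is at most $2d+1=O(\log K)$.

**Proof of part 2.** Draw a uniform set $\mathcal K$ of $m$ nonzero labels and an independent uniform label $i$. Define the first stage of an MDP, from every state, as follows.

- The action $\mathsf{ask}$ leads to $\{k\}$ for a uniform $k\in\mathcal K$.
- The action $\mathsf{probe}_S$ leads to $S$.
- The action $\mathsf{door}_{l,j}$ leads to $\{\mathbf 0,l\}$ if $l\in\mathcal K$ and $i_j=1$, and to $\{\mathbf 0\}$ otherwise.
- Every arm leads to $\{\mathbf 0\}$.

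The only nonzero first reward is $1/2$, paid for $\mathsf{arm}_i$. The second reward is $\chi_{\mathbf 0}$, and the final state is $\{\mathbf 0\}$. Then $\mathcal T_20=\chi_{\mathbf 0}$ and $\mathcal T_1\chi_k=\psi_{k,\mathbf 1\{k\in\mathcal K\},i}$, so the class is complete. Moreover $V^\star=1$, and every first action other than $\mathsf{arm}_i$ returns at most $1/2$.

Call a first action a *hit* if it is $\mathsf{arm}_i$, or $\mathsf{door}_{l,j}$ with $l\in\mathcal K$. Consider modified users whose doors all lead to $\{\mathbf 0\}$ and whose first rewards are all zero. Modified user $t$ still answers $\mathsf{ask}$ with an independent uniform key $k_t\in\mathcal K$. The original and modified runs agree until the first hit, so it suffices to bound the probability of a hit in the modified run. There are four cases.

1. *The winning arm is played.* The run is independent of $i$, so this has probability at most $K/m^2$.
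2. *A door with label in $\mathcal K\setminus\{k_1,\dots,k_K\}$ is played.* Given the keys, the run is independent of $\mathcal K$, and every other label lies in $\mathcal K$ with probability at most $m/(m^2-1)$. This contributes at most $2K/m$.
3. *Some episode $t$ plays a door with label $k_t$.* Given $\mathcal K$, the first action of episode $t$ is independent of $k_t$. This contributes at most $K/m$.
4. *For some $t$, another episode plays a door with label $k_t$.* Replace user $t$ by a fixed record. Given $\mathcal K$, the at most $K$ door labels played are then independent of $k_t$. By JDP, the original probability is at most $e^\varepsilon K/m+\delta$ for each $t$. This contributes at most $3K^2/m+K\delta$.

The total is at most $7K^2/m+1/4<1/2$. Without a hit, the returns fall short of $V^\star$ by at least $K/2$ in total, and no return ever exceeds $V^\star=1$. The expected regret, averaged over $(\mathcal K,i)$, is therefore at least $K/4$. $\square$
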